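# Sharp parameter conditions for almost sure convergence of Tikhonov regularization with sparsity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Tikhonov regularization with a Besov penalty $\|x\|_{B^s_p}^p$, $s>d/2$, for injective linear problems whose solution has finite penalty. The data are the mean of $N$ measurements in Gaussian white noise. The regularization parameter is $\alpha_N/N\to0$, with $\alpha_N$ deterministic and nondecreasing. For a fixed discretization, Gerth and Ramlau proved convergence in the Ky Fan metric when $\alpha_N/\log N\to\infty$. We determine the exact conditions without discretization. If $1\le p<2$ and $s>d/p$, Ky Fan convergence needs no growth of $\alpha_N$, but almost sure convergence holds for every operator if and only if $\liminf\alpha_N/\log N>0$. When this condition fails, we construct a compact operator for which the reconstructions converge in probability and are almost surely unbounded. Thus the iterated logarithm that suffices in finite dimensions is not enough. No such example exists for $p=2$. The exact conditions for $d/2<s\le d/p$ are also obtained.

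## 1 Introduction

Let $A$ be a bounded injective operator between Hilbert spaces. Our aim is to recover the solution $x^\dagger$ of

$$Ax=y\tag{1}$$

from the mean of $N$ independent measurements of $y$ with Gaussian errors, so that the noise level is $\sigma=N^{-1/2}$. A widely used method is Tikhonov regularization with the sparsity penalty $\hat\alpha\|x\|^p_{B^s_p}$ [5]. With $\hat\alpha=\alpha_N\sigma^2$, it yields the maximum a posteriori solution for a Besov prior with tuning parameter $\alpha_N$ [11].

Gerth and Ramlau [8, Corollary 5.7] fixed the numbers $m$ of data and $n$ of unknowns. They proved convergence in the Ky Fan metric, that is, in probability, if

$$\alpha_N/N\to0\qquad\text{and}\qquad\alpha_N/\log N\to\infty .\tag{2}$$

They did not expect convergence for constant $\alpha_N$ [8, Remark 5.9], and they left growing $m$ and $n$ open. Their logarithm comes from an estimate for the Ky Fan norm of the noise. It is unnecessary for fixed $m$ (compare [7]). Even almost sure convergence then requires no more than $\alpha_N/\log\log N\to\infty$, by the argument of Harrach, Jahn and Potthast [9, Section 3.3].

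These arguments need noise of finite norm. For white noise, error bounds are known under approximate source conditions [3] and for finitely smoothing operators [10, 15]. Weak consistency for a fixed Besov prior and repeated finite dimensional observations is proved in [1]. Sufficient conditions for almost sure consistency of $\ell_1$-regularization in a random design model are given in [14]. To our knowledge, the rules that work for every injective operator in white noise have not been characterized.

We characterize them among nondecreasing sequences with $\alpha_N/N\to0$. Let $1\le p<2$. Convergence in $L_2$ holds for every injective $A$ and every $x^\dagger\in B^s_p$ exactly under the following conditions.

| Smoothness | In the Ky Fan metric | Almost surely |
|---|---|---|
| $s>d/p$ | always | $\liminf\alpha_N/\log N>0$ |
| $s=d/p$ | $\alpha_N/(\log N)^{p/2}\to\infty$ | $\liminf\alpha_N/\log N>0$ |
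| $d/2<s<d/p$ | $\alpha_N/N^{1-ps/d}\to\infty$ | $\alpha_N/N^{1-ps/d}\to\infty$ |

For $p=2$ and $s>d/2$, every such sequence gives almost sure convergence.

The main point is the necessity of $\log N$. The averaged noise changes appreciably only when $N$ changes by a constant factor, which suggests an iterated logarithm. We show that for $p<2$ one coefficient of the minimizer can nevertheless follow polynomially many independent noise components, one after another, while the effective regularization parameter is halved. Complicated $\ell_1$-regularization paths are known for specially chosen data [12]. Here the operator is fixed first and the data may be pure noise.

Section 2 describes the model. Section 3 gives a bound on the error that does not depend on the operator, and Section 4 derives the convergence theorems from it. The counterexample is constructed in Section 5, and the table is completed in Section 6.

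## 2 Statement of the problem

Let $\mathcal X\subset L_2(\mathbb R^d)$ be the closed span of real orthonormal wavelets $\psi_1,\psi_2,\dots$, ordered by scale. The number of wavelets on scale $j$ is assumed comparable to $2^{jd}$. Let $1\le p\le2$, $1/p+1/q=1$ and $\varsigma=s+d(\frac12-\frac1p)$. Put $w_k=2^{\varsigma j}$ if $\psi_k$ has scale $j$. As in [8],

$$\|x\|_{B^s_p}=\|u\|_p,\qquad u_k=w_k\langle x,\psi_k\rangle .$$

We only use that $w_k\asymp k^\gamma$, where $\gamma=\varsigma/d$. Throughout, $s>d/2$, which means $\gamma>1/q$. The stronger condition $s>d/p$ means $\gamma>1/2$.

Let $\mathcal Y$ be a separable Hilbert space, let $A\in\mathcal L(\mathcal X,\mathcal Y)$ be injective, and let $x^\dagger$ have weighted coefficients $u^\dagger\in\ell_p$. Given independent Gaussian white noises $\epsilon_1,\epsilon_2,\dots$ on $\mathcal Y$, the data are

$$y_N=Ax^\dagger+N^{-1/2}\xi_N,\qquad \xi_N=N^{-1/2}(\epsilon_1+\dots+\epsilon_N).$$

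The regularized solution $x_N$ minimizes

$$\|Ax\|^2-2\langle y_N,Ax\rangle+\frac{\alpha_N}{N}\|x\|^p_{B^s_p}.\tag{3}$$

To define the noise term, let $Be_k=A\psi_k/w_k$ and $\zeta_k=\zeta_{N,k}=\langle\xi_N,A\psi_k\rangle$. Set

$$Q_N(h)=N\|Bh\|^2-2\sqrt N\sum_k\zeta_kh_k/w_k,\qquad h\in\ell_p .$$

Up to a constant, $N$ times (3) equals

$$Q_N(u-u^\dagger)+\alpha_N\|u\|_p^p .\tag{4}$$

Choose a finite $q_0\le q$ with $\gamma q_0>1$. Then $\mathbb E\sum_k|\zeta_k/w_k|^{q_0}<\infty$, so $(\zeta_k/w_k)$ almost surely belongs to $\ell_q$ (to $c_0$ if $p=1$). The range of $B^*$ is dense in this space because $B$ is injective. Hence $Q_N(h)+\frac12\alpha_N\|h\|_p$ is bounded below. The functional (4) is therefore coercive. It is also weak\* lower semicontinuous and strictly convex, so it has a unique minimizer $u_N$ (compare [3, Proposition 2.1]).

The Ky Fan metric $\rho_K(x,x')=\inf\{\varepsilon>0:\mathbb P(\|x-x'\|>\varepsilon)<\varepsilon\}$ is taken with the $L_2$-norm.

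**Definition 2.1.** A *parameter rule* is a deterministic nondecreasing sequence $\alpha_N>0$ with $\alpha_N/N\to0$. It is *Ky Fan universal* if $\rho_K(x_N,x^\dagger)\to0$ for all $\mathcal Y$, $A$ and $x^\dagger$ as above. It is *almost surely universal* if $\|x_N-x^\dagger\|\to0$ almost surely for all of them.

We call $v$ an *$\varepsilon$-minimizer* of $F$ if $F(v)\le\inf F+\varepsilon$. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive constants whose values may change. Both directions of our results use the pure noise functional

$$J_N(h)=Q_N(h)+\alpha_N\|h\|_p^p .$$

Let $S_N(\varrho)$ be the set of its $2\alpha_N\varrho^p$-minimizers.

**Lemma 2.2.** *If $\|u^\dagger\|_p\le\varrho$, then $u_N-u^\dagger\in S_N(\varrho)$.*

*Proof.* Let $h=u_N-u^\dagger$ and $v\in\ell_p$. Compare $u_N$ in (4) with $\frac12(h+2u^\dagger)+\frac12v$. By convexity,

$$J_N(h)\le J_N(v)+\alpha_N\big(\|h+2u^\dagger\|_p^p+\|h\|_p^p-2\|h+u^\dagger\|_p^p\big).$$

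The bracket is at most $2\|u^\dagger\|_p^p$, since $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ for $p\le2$. □

## 3 Operator independent error bounds

### 3.1 A Gaussian inequality

The next proof adapts the martingale approach to Gaussian concentration of Cirel'son, Ibragimov and Sudakov [4].

**Lemma 3.1.** *Let $F:\mathbb R^m\to\mathbb R$ be even and convex with a $2$-Lipschitz gradient. Let $\xi$ be a standard Gaussian vector. Then for every $a\in\mathbb R^m$,*

$$\mathbb E\exp\tfrac12\big(F(\xi)-F(\xi-a)\big)\le1 .$$

*Proof.* The function $f(y)=\frac12(F(y+a/2)-F(y-a/2))$ is odd and Lipschitz. The cocoercivity inequality

$$|\nabla F(y)-\nabla F(y')|^2\le2\langle\nabla F(y)-\nabla F(y'),y-y'\rangle$$

gives $|\nabla f|^2\le\langle\nabla f,a\rangle$. By Jensen's inequality, the same holds for $f_t(y)=\mathbb Ef(y+\sqrt{1-t}\,\xi)$, $0\le t\le1$. Moreover $f_0(0)=0$.

Let $W$ be a Brownian motion and $G_t=\nabla f_t(W_t-ta/2)$. Itô's formula yields

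$$f(W_1-a/2)=\int_0^1\langle G_t,dW_t\rangle-\frac12\int_0^1\langle G_t,a\rangle\,dt\le\int_0^1\langle G_t,dW_t\rangle-\frac12\int_0^1|G_t|^2dt .$$

The exponential of the right hand side has expectation at most one. □

### 3.2 Coefficients of approximate minimizers

Let $h^*_{j,k}$ be the $k$-th largest of the $2^j$ numbers $|h_l|$, $2^j\le l<2^{j+1}$.

**Proposition 3.2.** *Fix $N$ and $\varrho>0$. With probability at least $1-e^{-\alpha_N\varrho^p}$, every $h\in S_N(\varrho)$ satisfies*

$$(h^*_{j,k})^p\le\frac8{\alpha_N}\log\frac{e2^j}k+\frac{4\varrho^p}k\qquad(j\ge0,\ 1\le k\le2^j).\tag{5}$$

*Proof.* For finitely supported $v$, let

$$V(v)=\inf_{h\in\ell_p}\big(Q_N(h)+\alpha_N\|h-v\|_p^p\big).$$

Let $V_n(v)$ be the infimum over $h\in\mathbb R^n$, where $n$ is so large that $v\in\mathbb R^n$. On the span of $Be_1,\dots,Be_n$, define

$$F(y)=\min_{h\in\mathbb R^n}\big(\|\sqrt NBh-y\|^2+\alpha_N\|h\|_p^p\big).$$

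This is the Moreau envelope of an even convex function, so Lemma 3.1 applies to it. If $\xi$ is the component of $\xi_N$ in that span, then $V_n(v)=F(\xi-\sqrt NBv)-|\xi|^2$. Since $V_n(v)\to V(v)$, Fatou's lemma gives

$$\mathbb E\exp\tfrac12\big(V(0)-V(v)\big)\le1.\tag{6}$$

Fix $j$ and $k$, and denote the right hand side of (5) by $\tau^p$. Suppose that $h\in S_N(\varrho)$ violates (5). Let $v_l=\tau\operatorname{sign}h_l$ at the $k$ largest entries of the block, and $v_l=0$ elsewhere. Then $\|h-v\|_p^p\le\|h\|_p^p-k\tau^p$, and hence

$$V(0)-V(v)\ge\alpha_N(k\tau^p-2\varrho^p)=8k\log\frac{e2^j}k+2\alpha_N\varrho^p .$$

By (6), for fixed $v$ this has probability at most $(e2^j/k)^{-4k}e^{-\alpha_N\varrho^p}$. There are at most $2^k\binom{2^j}{k}\le(e2^j/k)^{2k}$ choices of $v$. Since $(e2^j/k)^k\ge e2^j$, the total probability is at most

$$e^{-\alpha_N\varrho^p}\sum_{j\ge0}2^j(e2^j)^{-2}\le e^{-\alpha_N\varrho^p}.\qquad\square$$

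For $p<2$ the series $\sum k^{-2/p}$ converges, so (5) implies

$$\sum_{2^j\le l<2^{j+1}}h_l^2\le C\big(\alpha_N^{-2/p}2^j+\varrho^2\big).\tag{7}$$

## 4 Convergence of maximum a posteriori solutions

**Lemma 4.1.** *Let $\alpha_N$ be a parameter rule. Almost surely, for every $x^\dagger$, each relatively compact subsequence of $(x_N)$ converges to $x^\dagger$.*

*Proof.* The optimality condition for the $k$-th coordinate of (4) gives

$$|\langle x_N-x^\dagger,A^*A\psi_k\rangle|\le N^{-1/2}|\zeta_{N,k}|+\frac{\alpha_N}Nw_k(1+|u_{N,k}|).$$

By the Borel–Cantelli lemma, almost surely the first term tends to zero for every $k$. The second does so along bounded subsequences. Thus every limit point $x$ satisfies $A^*A(x-x^\dagger)=0$, and $x=x^\dagger$. □

For $s\le d/p$ we need the quantity

$$\Delta_N=\alpha_N^{-2/p}\sum_{k\le N}k^{-2\gamma}.$$

**Theorem 4.2.** *Let $1\le p<2$ and let $\alpha_N$ be a parameter rule. Assume that $s>d/p$, or that $d/2<s\le d/p$ and $\Delta_N\to0$. Then the rule is Ky Fan universal. If also $\liminf\alpha_N/\log N>0$, it is almost surely universal.*

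*Proof.* Fix $\varrho\ge\|u^\dagger\|_p$. Constants may depend on $\varrho$, $\alpha_1$ and $\|A\|$. We construct events $\Omega_N$ of probability at least $1-e^{-\alpha_N\varrho^p}-e^{-N}$ with the following property. For large $N$, on $\Omega_N$ all $h\in S_N(\varrho)$ satisfy

$$\sum_{k\ge2^{j_0}}h_k^2/w_k^2\le C2^{-cj_0}+o(1)\qquad(j_0\ge0),\tag{8}$$

where $o(1)$ is a deterministic null sequence in $N$ that does not depend on $j_0$.

If $\gamma>1/2$, take the event of Proposition 3.2. Then (8) follows by summing (7).

Now let $\gamma\le1/2$. Fix $0<\varepsilon<\gamma-1/q$. Put $\omega_k=0$ for $k\le N$ and $\omega_k=(k/N)^\varepsilon$ for $k>N$, and let $z_k=(|\zeta_k|-\omega_k)_+$. Gaussian tail bounds give $\mathbb E\|z\|_2^2\le CN$. The covariance of $\zeta$ is bounded by $\|A\|^2I$, and $\|z\|_2$ is a $1$-Lipschitz function of $\zeta$. Gaussian concentration, applied to finite sections, shows that $\|z\|_2\le C\sqrt N$ with probability at least $1-e^{-N}$. Let $\Omega_N$ be the intersection of this event with that of Proposition 3.2.

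Let $h\in S_N(\varrho)$ and $X=\|h/w\|_2$. We have $J_N(0)=0$, $\|\omega/w\|_q\le CN^{1/q-\gamma}$ and $N^{1/2-\gamma}\le\alpha_N^{1/p}\Delta_N^{1/2}$. Therefore

$$\begin{aligned}\alpha_N\|h\|_p^p&\le2\alpha_N\varrho^p+2\sqrt N\|z\|_2X+2\sqrt N\|\omega/w\|_q\|h\|_p\\&\le CN(1+X)+C\Delta_N^{1/2}\big(N+\alpha_N\|h\|_p^p\big).\end{aligned}$$

For large $N$, it follows that $\alpha_N\|h\|_p^p\le K:=N\lceil C(1+X)\rceil$.

On blocks with $2^j\le K$ we use (7). On the other blocks we use (5) for $k\le K$ and $(h^*_{j,k})^p\le K/(\alpha_Nk)$ for $k>K$. This gives (7) with $K\log^2(e2^j/K)$ in place of $2^j$. Summation over $j$ yields

$$\sum_{k\ge2^{j_0}}\frac{h_k^2}{w_k^2}\le C2^{-2\gamma j_0}+C\alpha_N^{-2/p}\sum_{k\le K}k^{-2\gamma}\le C2^{-2\gamma j_0}+C(1+X)\Delta_N .$$

For $j_0=0$ the left hand side is $X^2$, so $X\le C$. This proves (8).

By Lemma 2.2 and (8), those $x_N$ for which $\Omega_N$ occurs form a relatively compact set. Lemma 4.1 gives $\mathbf 1_{\Omega_N}\|x_N-x^\dagger\|\to0$ almost surely. As $\limsup\mathbb P(\Omega_N^c)\le e^{-\alpha_1\varrho^p}$ and $\varrho$ is arbitrarily large, Ky Fan convergence follows.

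If $\liminf\alpha_N/\log N>0$, choose $\varrho$ so that eventually $\alpha_N\varrho^p\ge2\log N$. Then almost surely $\Omega_N$ occurs for all large $N$. □

**Remark 4.3.** The events $\Omega_N$ depend on $x^\dagger$ only through $\varrho$. The theorem therefore covers random solutions with almost surely finite penalty, as in model (MI) of [8].

It also covers growing discretizations. Replace $A$, in the data and in (3), by $A_N=P_{m_N}AT_{n_N}^*T_{n_N}$ as in [8, (6)]. Here $T_n^*T_n$ projects onto the first $n$ wavelets, the $P_m$ are finite rank orthogonal projections converging strongly to the identity, and $m_N,n_N\to\infty$. The proofs need only $\|A_N\|\le\|A\|$ and $A_N^*A_N\psi_k\to A^*A\psi_k$. They apply to any measurable choice of minimizers.

In the quadratic case the logarithm can be dropped. We use the reverse martingale structure of Gaussian least squares estimates, as in Anderson and Taylor [2].

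**Theorem 4.4.** *For $p=2$ and $s>d/2$, every parameter rule is almost surely universal.*

*Proof.* Fix $k$ and put $f_N=(NB^*B+\alpha_N)^{-1}e_k$. The minimizer $h_N^0$ of $J_N$ has the coordinate $h^0_{N,k}=\langle\epsilon_1+\dots+\epsilon_N,Bf_N\rangle$. Let $W$ be an independent cylindrical Brownian motion on $\ell_2$, and set $Y_N=h^0_{N,k}+\langle W(\alpha_N),f_N\rangle$. For $N\le N'$,

$$\mathbb E\,Y_NY_{N'}=\langle(NB^*B+\alpha_N)f_N,f_{N'}\rangle=\langle e_k,f_{N'}\rangle=:\tau_{N'} .$$

The numbers $\tau_N$ are nonincreasing and at most $1/\alpha_1$. Thus $(Y_N)$ has the law of a scalar Brownian motion at the times $\tau_N$. The inequalities of Jensen and Doob give

$$\mathbb E\sup_N|h^0_{N,k}|^2\le\mathbb E\sup_NY_N^2\le4/\alpha_1 .$$

Hence $\sum_kw_k^{-2}\sup_N|h^0_{N,k}|^2<\infty$ almost surely. Every $h\in S_N(\varrho)$ satisfies $\|h-h_N^0\|_2^2\le2\varrho^2$. So $(x_N)$ is relatively compact, and Lemma 4.1 applies. □

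## 5 Necessity of the logarithm

In this section $1\le p<2$. In Sections 5.1–5.3 all constants depend only on $p$.

We tie one unknown $t$ to $M$ separately measured unknowns $r_j$ by penalty terms $|(f_j,2(r_j-t))|^p$. Such a tie is strong if the vector $f_j$ is small. Because $p<2$, it is negligible if $f_j$ is long. An auxiliary problem will make $f_j$ small only at the $j$-th of $M$ prescribed parameter values. Then $t$ follows the $M$ measurements in turn. We first allow Euclidean norms in the penalty, and remove them in Section 5.3.

### 5.1 A functional that detects the parameter

For $\lambda\in[\frac12,1]$ and $a,b,b',g,g'\in\mathbb R^D$, let

$$\Psi_\lambda(a,b,b')=|a+b-g|^2+|b'-g'|^2+\lambda\big(\tfrac35|a|^p+|(b,b')|^p\big).$$

**Lemma 5.1.** *There are numbers $a_\lambda,b_\lambda,b'_\lambda\in[c,C]$ and $\delta_0>0$, independent of $D$, with the following properties.*

*(i) The ratio $\theta_\lambda=b_\lambda/a_\lambda$ satisfies $|\theta_\lambda-\theta_{\lambda'}|\ge c|\lambda-\lambda'|$.*

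*(ii) Let $e,e'$ be unit vectors with $|g-e|,|g'-e'|\le\delta\le\delta_0$. Then every $\delta^2$-minimizer of $\Psi_\lambda$ lies within distance $C\delta$ of $z_\lambda=(a_\lambda e,b_\lambda e,b'_\lambda e')$.*

*Proof.* First let $g=e$ and $g'=e'$. For positive scalars $a,b,b'$, the point $(ae,be,b'e')$ is stationary, and hence a minimizer, if

$$2(1-a-b)=\tfrac35\lambda pa^{p-1}=\lambda pb\,(b^2+b'^2)^{p/2-1},\qquad2(1-b')=\lambda pb'(b^2+b'^2)^{p/2-1}.$$

For $p=1$ these equations are solved by $a=\frac14$, $b'=1-\frac25\lambda$ and $b=\frac34b'$. Then $\theta_\lambda=3-\frac65\lambda$.

For $1<p<2$ they are solved by the following functions of $a$:

$$\theta=\Big[\tfrac35\big(1+(1-a)^{-2}\big)^{1-p/2}\Big]^{1/(p-1)},\quad b=\theta a,\quad b'=\frac b{1-a},\quad\lambda=\frac{10(1-a-b)}{3pa^{p-1}}.$$

Here $d\theta/da>0$. As $a$ increases from $0$ to the zero of $1-a-b$, the value $\lambda$ decreases strictly from $\infty$ to $0$. On the compact interval where $\lambda\in[\frac12,1]$, we have $d\theta/da\ge c$ and $|d\lambda/da|\le C$. This proves (i).

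On a ball of fixed small radius around $z_\lambda$, the norms $|a|$, $|b'|$ and $|(b,b')|$ lie in $[c,C]$. Let $\Pi$ be the projection onto the orthogonal complement of $(b,b')$. The Hessian of $|(b,b')|^p$ dominates $p|(b,b')|^{p-2}\Pi$. Thus the Hessian of $\Psi_\lambda$ in a direction $(\dot a,\dot b,\dot b')$ is at least

$$c\big(|\dot a+\dot b|^2+|\dot b'|^2+|\Pi(\dot b,\dot b')|^2\big).$$

This is at least $c|(\dot a,\dot b,\dot b')|^2$, because

$$\frac{|b'|}{|(b,b')|}\,|\dot b|\le|\Pi(\dot b,0)|\le|\Pi(\dot b,\dot b')|+|\dot b'| .$$

By convexity, $\Psi_\lambda(z)-\Psi_\lambda(z_\lambda)\ge c\min(r^2,r)$ for all $z$, where $r=|z-z_\lambda|$.

Passing from $(e,e')$ to $(g,g')$ adds an affine function whose gradient has norm at most $4\delta$. A $\delta^2$-minimizer therefore satisfies $c\min(r^2,r)\le\delta^2+4\delta r$. For small $\delta$ this gives $r\le C\delta$. □

### 5.2 Switching between measurements

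Let $\lambda_1,\dots,\lambda_M\in[\frac12,1]$ satisfy

$$|\lambda_i-\lambda_j|\ge M^{-2}\qquad(i\ne j).\tag{9}$$

Put $L=\log M$, $H=M^{\lceil4/(2-p)\rceil+3}$ and $D=H^8$. For $Z=(t,r,a,b,b')\in\mathbb R\times\mathbb R^M\times\mathbb R^{3D}$, define $f_j=H(b-\theta_{\lambda_j}a)$ and

$$\begin{aligned}RZ&=\big(L^{1/2-1/p}r,\ \sqrt D\,(a+b),\ \sqrt D\,b'\big),\\\Phi(Z)&=|t|^p+\sum_{j=1}^M|(f_j,2(r_j-t))|^p+D\big(\tfrac35|a|^p+|(b,b')|^p\big).\end{aligned}$$

We write data in $\mathbb R^{M+2D}$ as $y=(\eta,\sqrt Dg,\sqrt Dg')$ and consider the conditions

$$\big||g|-1\big|\le H^{-2},\qquad\big||g'|-1\big|\le H^{-2},\qquad\max_j|\eta_j|\le M,\tag{10}$$

$$\sqrt L\le\eta_i\le2\sqrt L.\tag{11}$$

**Lemma 5.2.** *There is $c_1\in(0,1]$ such that the following holds for large $M$. Under (9)–(11), every $c_1L$-minimizer of*

$$F(Z)=|RZ-y|^2+\lambda_i\Phi(Z)$$

*satisfies $|t|^p\ge c_1L$.*

*Proof.* Let $\varphi(x,\lambda)=\min_\tau\big((\tau-x)^2+\lambda|\tau|^p\big)$. We claim that $\varphi(x,2\lambda)>\varphi(x,\lambda)$ for $x\in[1,2]$ and $\lambda\in[\frac12,1]$. This is clear if the minimizer for $2\lambda$ is nonzero. Otherwise $\varphi(x,2\lambda)=x^2$, whereas $\tau=\frac12$ shows $\varphi(x,\lambda)\le x^2-\frac14$. By compactness, we can choose $c_1\in(0,1]$ so that the difference is always at least $5c_1$.

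Write $F=D\Psi_{\lambda_i}+F_1$, where

$$F_1=\sum_j(L^{1/2-1/p}r_j-\eta_j)^2+\lambda_i\Big(|t|^p+\sum_j|(f_j,2(r_j-t))|^p\Big)\ge0 .$$

Let $Z$ be a $c_1L$-minimizer. Compare it with the point formed by $t=0$, $r=0$ and a minimizer of $\Psi_{\lambda_i}$. That minimizer is bounded by Lemma 5.1, so $F_1\le M^3+CMH^2\le H^4-L$ at this point. Consequently the part $(a,b,b')$ of $Z$ is an $H^{-4}$-minimizer of $\Psi_{\lambda_i}$.

Lemma 5.1, with $\delta=H^{-2}$, $e=g/|g|$ and $e'=g'/|g'|$, gives

$$\big|f_j-H(\theta_{\lambda_i}-\theta_{\lambda_j})a_{\lambda_i}e\big|\le C/H .$$

By (9), for large $M$,

$$|f_i|\le1,\qquad|f_j|\ge M^{4/(2-p)}\quad(j\ne i).\tag{12}$$

Now keep $(a,b,b')$ fixed. Put $x=\eta_i/\sqrt L$ and $\Sigma=\lambda_i\sum_{j\ne i}|f_j|^p$. Let $\tau\in[0,2]$ attain $\varphi(x,\lambda_i)$, and consider the competitor

$$\tilde t=\tilde r_i=L^{1/p}\tau,\qquad\tilde r_j=L^{1/p-1/2}\eta_j\quad(j\ne i).$$

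For $j\ne i$ we have $|\tilde r_j-\tilde t|\le2M\sqrt L$. Concavity of the power $p/2$ and (12) give

$$|(f_j,2(\tilde r_j-\tilde t))|^p\le|f_j|^p+4|f_j|^{p-2}(\tilde r_j-\tilde t)^2\le|f_j|^p+16LM^{-2}.$$

So $F_1\le L\varphi(x,\lambda_i)+\Sigma+2$ at the competitor.

On the other hand, $|2(r_i-t)|^p\ge2|r_i|^p-4|t|^p$. Hence

$$F_1(Z)\ge L\varphi(x,2\lambda_i)-3|t|^p+\Sigma .$$

The two bounds yield $3|t|^p\ge5c_1L-2-c_1L\ge3c_1L$ for large $M$. □

### 5.3 Realization with an $\ell_p$-penalty

We use the theorem of Figiel, Lindenstrauss and Milman [6] on almost Euclidean subspaces of $\ell_p^n$ in the following form (see also [13, Chapters 4 and 5]). For $1\le p\le2$, $k\in\mathbb N$ and $0<\varepsilon<\frac12$, there are $n\le Ck\varepsilon^{-3}$ and a linear map $T:\mathbb R^k\to\mathbb R^n$ with

$$\big|\|Tz\|_p^p-|z|^p\big|\le\varepsilon|z|^p\qquad(z\in\mathbb R^k).\tag{13}$$

**Proposition 5.3.** *There are $c_0>0$ and $\kappa\ge1$ with the following property. For large $M$ and any $\lambda_1,\dots,\lambda_M\in[\frac12,1]$ satisfying (9), there is an injective $m\times n$ matrix $G$ with $M\le m\le M^\kappa$ and $\|G\|\le M^\kappa$ for which the following holds.*

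*Let $\xi^1,\dots,\xi^M$ be standard Gaussian vectors in $\mathbb R^m$, possibly dependent, whose entries $\xi^1_1,\dots,\xi^M_M$ are independent. With probability at least $1-1/M$, there is an $i$ such that every $(c_0\log M)$-minimizer of*

$$J(v)=|Gv-\xi^i|^2+\lambda_i\|v\|_p^p$$

*satisfies $|v_1|^p\ge c_0\log M$.*

*Proof.* *The matrix.* Apart from $|t|^p$, the penalty $\Phi$ has $M+2$ terms. Each is the $p$-th power of the Euclidean norm of a linear function of $Z$, with values in dimension at most $2D$. Apply (13) to each of them with $\varepsilon=D^{-2}$. We obtain a linear map $U$ into $\mathbb R^n$, $n\le CMD^7$, such that

$$(UZ)_1=t,\qquad\big|\|UZ\|_p^p-\Phi(Z)\big|\le D^{-2}\Phi(Z).$$

Since $|Z|\le C\sqrt M\,\Phi(Z)^{1/p}$, the map $U$ is injective, and its pseudoinverse satisfies $\|U^+\|\le C\sqrt{Mn}$. Let $\Pi=I-UU^+$, $m=M+2D+2n$ and $\Gamma=M^3m$. Define

$$Gv=\big(RU^+v,\ \Gamma^4\Pi v,\ \Gamma^{-4}v\big).$$

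This matrix is injective, and $m$ and $\|G\|$ are bounded by a fixed power of $M$.

*The event.* Split $\xi^i=(y,y',y'')$ according to the three parts of $G$. By Chebyshev's inequality and a Gaussian tail bound, (10) fails with probability at most $4H^{-4}+2Me^{-M^2/2}$. By Markov's inequality, $|\xi^i|^2\le\Gamma$ fails with probability at most $M^{-3}$. Hence these conditions hold for all $i$ with probability $1-O(M^{-2})$.

Condition (11) for $\xi^i$ concerns only $\xi^i_i$. These $M$ events are independent, and each has probability at least $c(ML)^{-1/2}$. They all fail with probability at most $\exp(-c\sqrt{M/L})$. With probability at least $1-1/M$, some $i$ therefore satisfies (10), (11) and $|\xi^i|^2\le\Gamma$. Fix such an $i$.

*Comparison of the functionals.* Put

$$\tilde F(Z)=|RZ-y|^2+\lambda_i\|UZ\|_p^p,\qquad\tilde J(v)=\tilde F(U^+v)+|\Gamma^4\Pi v-y'|^2+|y''|^2 .$$

Then $J(0)=\tilde J(0)\le\Gamma$. Suppose that $J(v)\le2\Gamma$ or $\tilde J(v)\le2\Gamma$. In either case,

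$$\|\Pi v\|_p\le\sqrt n\cdot3\sqrt\Gamma\,\Gamma^{-4}\le3\Gamma^{-3}.$$

One of $\|v\|_p$ and $\|v-\Pi v\|_p$ is at most $4\Gamma$, so both are at most $5\Gamma$. Therefore

$$|J(v)-\tilde J(v)|\le\big|\|v\|_p^p-\|v-\Pi v\|_p^p\big|+\Gamma^{-8}|v|^2+2\Gamma^{-4}|v||y''|\le C\Gamma^{-2}\le\tfrac12 .$$

Let $c_0=c_1/2$ and let $v$ be a $c_0L$-minimizer of $J$. By the last estimate, it is a $(c_0L+1)$-minimizer of $\tilde J$. The components $U^+v$ and $\Pi v$ can be varied independently. So $Z=U^+v$ is a $(c_0L+1)$-minimizer of $\tilde F$.

We have $|\tilde F-F|\le D^{-2}F$ and $F(0)=|y|^2\le9D$. Hence $Z$ is a $(c_0L+2)$-minimizer of $F$, and Lemma 5.2 gives $|t|^p\ge c_1L$. Finally $|v_1-t|\le\|\Pi v\|_p\le1$, which proves the claim for large $M$. □

### 5.4 The operator

**Theorem 5.4.** *Let $1\le p<2$ and $s>d/2$. Let $\alpha_N$ be a parameter rule with $\liminf\alpha_N/\log N=0$. Then there is a compact injective operator $A:\mathcal X\to\ell_2$ such that, with probability one,*

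$$\limsup_{N\to\infty}\|x_N-x^\dagger\|=\infty\qquad\text{for every }x^\dagger\text{ with }\|x^\dagger\|_{B^s_p}<\infty.$$

*Proof.* Fix an integer $\nu\ge\kappa(1+\gamma)+2$. By monotonicity, $\liminf_M\alpha_{M^{4\nu}}/\log M=0$. We construct $B$ as a block diagonal matrix.

Suppose that $\ell-1$ blocks have been chosen, and let $k_\ell$ be the first unused column. Choose a large integer $M=M_\ell\ge2^\ell$, exceeding the numbers of rows and columns already used, with

$$\alpha_{M^{4\nu}}\le\frac{c_0\log M}{(\ell w_{k_\ell})^p}.\tag{14}$$

Put $\mu=M^{-\nu}$ and $\lambda(N)=\alpha_N(\mu\sqrt N)^{-p}$. For large $M$,

$$\lambda(M^\nu)>1,\qquad\lambda(M^{4\nu})<\tfrac12,\qquad\lambda(N+1)\ge(1-M^{-\nu})\lambda(N)\quad(N\ge M^\nu).$$

For $1\le i\le M$, let $N_i$ be the first $N\ge M^\nu$ with $\lambda(N)\le\frac12+\frac i{2M}$. Then $N_i\le M^{4\nu}$, and $\lambda_i=\lambda(N_i)$ lies at most $M^{-\nu}$ below $\frac12+\frac i{2M}$. So the $\lambda_i$ belong to $[\frac12,1]$ and satisfy (9).

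Let $G$ be the matrix of Proposition 5.3, and take $\mu G$ as the $\ell$-th block of $B$. Its column indices are at most $2M^\kappa$. The corresponding block of $A$ therefore has norm at most $C\mu M^{\kappa+\kappa\gamma}\le1/M$. Thus $A$ is compact and injective.

Let $\xi^i$ be the component of $\xi_{N_i}$ in the rows of this block. It is standard Gaussian. The entries $\xi^i_i$ are independent, since they are formed from different coordinates of the white noises. As $\sum1/M_\ell<\infty$, almost surely the event of Proposition 5.3 occurs for all large $\ell$.

Consider such an outcome, and let $\|u^\dagger\|_p\le\varrho$. For large $\ell$, take the index $i$ of the proposition. Put $N=N_i$ and $h=u_N-u^\dagger$, and let $v$ be the restriction of $\mu\sqrt N\,h$ to the $\ell$-th block. In these variables, $J_N$ equals

$$|Gv-\xi^i|^2+\lambda_i\|v\|_p^p$$

plus terms independent of $v$. By Lemma 2.2, $v$ is a $2\alpha_N\varrho^p$-minimizer of this expression. By (14), $2\alpha_N\varrho^p\le c_0\log M$ for large $\ell$. Hence

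$$|h_{k_\ell}|^p=\frac{\lambda_i|v_1|^p}{\alpha_N}\ge\frac{c_0\log M}{2\alpha_N}\ge\tfrac12(\ell w_{k_\ell})^p .$$

Thus $\|x_N-x^\dagger\|\ge\ell/2$ for some $N\ge M_\ell$. □

**Remark 5.5.** The proof also works if one noise realization is merely rescaled, that is, if $\xi_N=\xi$ for all $N$. So the divergence does not rely on fresh noise. It also persists for the discretized problems of Remark 4.3 with coordinate projections and $m_N,n_N\ge N$. Indeed, the $\ell$-th block lies within the first $M_\ell^\nu$ rows and columns.

## 6 The exact parameter conditions

It remains to show that the condition on $\Delta_N$ cannot be weakened.

**Proposition 6.1.** *Let $1\le p<2$ and $d/2<s\le d/p$. Every Ky Fan universal parameter rule satisfies $\Delta_N\to0$.*

*Proof.* Suppose that $\Delta_N\ge c$ along a subsequence, to which we restrict $N$. Take $x^\dagger=0$, $\mathcal Y=\mathcal X$ and $g_k=\langle\xi_N,\psi_k\rangle$. Let $\mathcal S_\lambda(y)$ minimize $(v-y)^2+\lambda|v|^p$. Its modulus is at most $|y|$, is nonincreasing in $\lambda$, and is positive for large $|y|$.

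If $\gamma<\frac12$, take $A=I$. Then $\sqrt N\langle x_N,\psi_k\rangle=\mathcal S_{\lambda_k}(g_k)$ with $\lambda_k=\alpha_Nw_k^pN^{-p/2}$. Since $\alpha_N\le CN^{p(1/2-\gamma)}$, we have $\lambda_k\le C$ for $k\le N$. Hence

$$\|x_N\|^2\ge N^{-1}\sum_{k\le N}\mathcal S_C(g_k)^2,$$

and the right hand side converges in probability to a positive constant.

If $\gamma=\frac12$, then $\alpha_N^{2/p}\le C\log N$. Thin the subsequence so that the sets $I_N=\{k:N^{1/4}<k\le N^{1/2}\}$ are disjoint. Put $A\psi_k=N^{-1/2}\alpha_N^{1/p}w_k\psi_k$ for $k\in I_N$, and $A\psi_k=\psi_k$ for all remaining $k$. This operator is bounded and injective, and

$$\|x_N\|^2\ge\alpha_N^{-2/p}\sum_{k\in I_N}w_k^{-2}\mathcal S_1(g_k)^2 .$$

The mean of the right hand side is bounded away from zero, and its variance tends to zero. □

**Theorem 6.2.** *Let $1\le p<2$ and $s>d/2$. A parameter rule is Ky Fan universal if and only if $s>d/p$ or $\Delta_N\to0$. It is almost surely universal if and only if, in addition, $\liminf\alpha_N/\log N>0$.*

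*Proof.* Combine Theorem 4.2, Theorem 5.4 and Proposition 6.1. □

We have $\Delta_N\asymp\alpha_N^{-2/p}\log N$ for $s=d/p$, and $\Delta_N\asymp(N^{1-ps/d}/\alpha_N)^{2/p}$ for $s<d/p$. This gives the table in Section 1.

## 7 Conclusions

For $1\le p<2$ and $s\ge d/p$, nondecreasing rules satisfying (2) remain valid without discretization, and they give almost sure convergence. The logarithmic condition can be relaxed to $\liminf\alpha_N/\log N>0$ and no further. For $s>d/p$, a fixed Besov prior already gives Ky Fan convergence for solutions of finite penalty. Its maximum a posteriori solutions can nevertheless be almost surely unbounded, which is impossible for $p=2$.

The counterexample depends on the parameter rule and limits theorems that cover all injective operators. We do not claim that the logarithm is necessary under the two-sided smoothing condition used for the rates in [8].
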